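# Limits on Sparsifying the Normalized Importance Sampling Estimator for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many trials must be kept to reproduce the normalized importance sampling estimate of the return of a POMDP. Fix the numbers of observations and actions (at least two of each), and let reactive policies have $d$ free parameters. Given at most $2^T$ trials of length $T$ with bounded returns, with high probability a reweighted subset of about $T^{d^2/(d+1)}$ trials matches the estimate to constant accuracy at every policy. There is a POMDP in which that many are needed merely to preserve the estimate's pair-wise comparisons. We also find the dependence on the smallest action probability allowed: the exponent falls to $d/2$ when that probability is at least inverse polynomial in $T$. The upper bounds extend to finite-state controllers. Lastly, we give a world whose number of parameters grows with $T$. Whatever policies collect its data (up to $e^{T/40}$ trials), with high probability every estimate built from at most $e^{\sqrt T/4}$ of the trials misorders two policies whose importance ratios to the uniform policy have bounded variance.

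## 1 Introduction

An agent in a partially observable Markov decision process has run $n$ trials, perhaps each with a different policy. [Shelton, 2001] turns this experience into an estimate of the return of every policy. The estimate is an average of the observed returns, weighted by normalized importance ratios, and each evaluation takes a pass over all $n$ trials. That paper closes by suggesting that a few important trials could give nearly the same estimate. [Peshkin and Shelton, 2002] also leaves open which trials to forget. We ask how small the retained set can be.

General methods give partial answers. For policies with $d$ parameters, the numerator and denominator of the estimate are polynomials of degree at most $T$ in each parameter. Carathéodory's theorem therefore reproduces them exactly with $O(T^d)$ reweighted trials. Coresets for kernel density estimates [Phillips and Tai, 2020] control additive error, which does not control a ratio with a small denominator. The estimate is also a softmax average, but guarantees for compressing those, as in [Han et al., 2025], are exponential in a product of norms that is here of order $T$ or more. Sensitivity sampling [Langberg and Schulman, 2010, Feldman and Langberg, 2011] reduces the question to bounding the *total sensitivity* of the data.

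We bound that quantity and show that the resulting number of trials is optimal up to logarithms. The exponent is $d^2/(d+1)$. It lies strictly between the $d$ of exact representation and the $d/2$ familiar from universal coding [Shtarkov, 1987]. Allowing a constant error thus saves less than one factor of $T$ over the exact bound. The excess over $d/2$ comes entirely from the estimator's extrapolation to policies that the data barely support.

The upper bound adapts the covering arguments of [Dudley, 1974] and [Bronshteyn and Ivanov, 1975] for convex bodies, together with the change of coordinates of [Minty, 1962]. The exponent arises from a competition between curvature and the integer lattice. A similar competition gives the different exponent $d(d-1)/(d+1)$ for the vertices of lattice polytopes [Andrews, 1963].

Section 2 describes the full and sparse estimators. Section 3 states the results for fixed $d$ and proves the upper bounds. Section 4 builds the worlds for the lower bounds, including one with many parameters. Section 5 discusses what remains open.

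## 2 Estimators

### 2.1 Notation

The observation set is $\mathcal X$ and the action set is $\mathcal A$. Trials last $T\ge3$ steps and returns lie in $[0,1]$. Every policy gives every choice positive probability. Except in section 4.4, constants depend only on the numbers of observations, actions and memory states, and $C$ may change from line to line.

The probability of a history factors as $p(h|\pi)=W(h)A(h,\pi)$. Here $A(h,\pi)$ is the probability that the agent produces the actions of $h$ when fed its observations, and $W$ does not depend on $\pi$. Trial $i$ uses policy $\pi^i$ and yields history $h^i$ and return $R^i$. The normalized estimator of [Shelton, 2001] is

$$V(\pi)=\frac{\sum_i w_iR^iA(h^i,\pi)}{Z(\pi)},\qquad Z(\pi)=\sum_i w_iA(h^i,\pi),\qquad w_i=\frac1{\sum_j A(h^i,\pi^j)}. \tag{1}$$

### 2.2 Sparse Estimates

A *sparse estimate of size $k$* is

$$V'(\pi)=\frac{\sum_i \alpha_iR^iA(h^i,\pi)}{\sum_i \alpha_iA(h^i,\pi)}, \tag{2}$$

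where the $\alpha_i$ are non-negative and between 1 and $k$ of them are non-zero. They may depend on all of the data, but not on $\pi$.

For $1\le U\le\infty$, let $\Pi_U$ be the set of policies whose probabilities are all at least $e^{-U}$. Thus $\Pi_\infty$ contains every policy.

The *share* of trial $i$ at $\pi$ is $w_iA(h^i,\pi)/Z(\pi)$. Its *sensitivity* on a set $\Pi$ is the supremum of its share over $\Pi$. The sum of the sensitivities is $S(\Pi)$.

### 2.3 Policies as Coin Flips

A choice among several options can be made by flipping a coin for "first option or not", then one for "second option or not", and so on. A reactive policy is thereby described by $d=|\mathcal X|(|\mathcal A|-1)$ coin biases $\theta_c$. The quantity $w_iA(h^i,\pi)$ takes the form

$$w\prod_{c=1}^d\theta_c^{a_c}(1-\theta_c)^{b_c}, \tag{3}$$

with non-negative integers $a_c+b_c\le T$. We call (3) a *term* of weight $w$. On $\Pi_U$, both $\theta_c$ and $1-\theta_c$ are at least $e^{-U}$.

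The same description applies to the factored finite-state controllers of [Shelton, 2001] with a fixed initial memory state. With $m$ memory states they have $d=|\mathcal X|m(|\mathcal A|+m-2)$ coins. Now $w_iA(h^i,\pi)$ is a sum of at most $m^T$ terms of weight $w_i$, one for each memory sequence.

### 2.4 Sampling Weights

Under a reactive policy, $A(h,\pi)$ depends only on the *count vector* $N$ of $h$. Its entry $N_{x,a}$ is the number of times that action $a$ was taken at observation $x$. With $n_x=\sum_aN_{x,a}$, define

$$H(N)=\sum_{x,a}N_{x,a}\ln\frac{n_x}{N_{x,a}}=-\ln\sup_\pi A(N,\pi).$$

For count vectors with total at most $T$, changing one entry by one changes $H$ by at most $1+\ln T$.

**Lemma 1.** *Each $\pi^i$ may depend on the earlier trials.*

*(a) If $n\le2^T$, then with probability at least $1-2^{-T}$ every $w_i$ lies in $[2^{-T},(4|\mathcal A|)^T]$.*

*(b) Suppose the policies are reactive, and let $B=\ln\big(nT(T+1)^{|\mathcal X||\mathcal A|}\big)$. With probability at least $1-1/T$, for all $i$,*

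$$e^{H(N^i)-B}\le w_i\le \frac1{A(h^i,\pi^i)}\le e^{H(N^i)+B}.$$

*Proof.* We always have $1/n\le w_i\le1/A(h^i,\pi^i)$. Given the past, the last quantity has mean $\sum_hW(h)=|\mathcal A|^T$. Markov's inequality and a union bound give (a).

For (b), the definition of $H$ gives $w_i\ge e^{H(N^i)}/n$. Let $W_N$ be the sum of $W(h)$ over histories with counts $N$. Since $W_NA(N,\pi)\le1$ for all $\pi$, we have $W_Ne^{-H(N)}\le1$. The conditional mean of $e^{-H(N^i)}/A(h^i,\pi^i)$ is therefore at most the number of count vectors, which is at most $(T+1)^{|\mathcal X||\mathcal A|}$. Apply Markov's inequality and a union bound again. ∎

## 3 Estimator Properties

The number of trials to keep is governed by

$$K(T,U)=T^{d/2}\,\min\big(U,\;T^{d/(d+1)}\big)^{(d-1)/2}.$$

It grows from $T^{d/2}$ at $U=1$ to $T^{d^2/(d+1)}$ at $U=\infty$.

**Theorem 1.** *Take reactive policies or finite-state controllers with $d\ge2$ parameters. In any POMDP, collect $n\le2^T$ trials with arbitrary, possibly adaptive, policies. With probability at least $1-2^{-T}$, for every $U\in[1,\infty]$ and $\epsilon\in(0,1)$, some sparse estimate of size*

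$$O\big(\epsilon^{-2}K(T,U)\log T\big)$$

*is within $\epsilon$ of $V$ on all of $\Pi_U$.*

An estimate that is used only for comparisons might seem easier to sparsify. Say that $V'$ *preserves comparisons* on $\Pi$ if $V'(\pi)>V'(\pi')$ whenever $\pi,\pi'\in\Pi$ and $V(\pi)\ge V(\pi')+1/3$. Any estimate with error below $1/6$ does so.

**Theorem 2.** *Take reactive policies with $|\mathcal X|,|\mathcal A|\ge2$. For all large $T$ and every $U\in[\ln(2|\mathcal A|),\infty]$, there are a POMDP and a fixed sequence of $T^{O(1)}$ sampling policies with the following property. With probability $1-o(1)$, every estimate of the form (2) that preserves comparisons on $\Pi_U$ has size*

$$\Omega\big(K(T,U)/(\log T)^{d+1}\big).$$

*This holds even if the estimate may use invented returns and invented histories of length at most $T$.*

With two observations and two actions, the answer is about $T^{4/3}$ for all policies and about $T$ for policies bounded away from determinism. A similar saving is available if we ignore the policies that give the data very little weight.

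**Corollary 1.** *Fix $b>0$ and take reactive policies with $d\ge2$ and $n\le T^b$. With probability at least $1-1/T$, some sparse estimate of size $O_b\big(\epsilon^{-2}T^{d/2}(\log T)^{(d+1)/2}\big)$ is within $\epsilon$ of $V$ wherever $Z(\pi)\ge T^{-b}$.*

### 3.1 Selecting the Trials

The following is a version of the standard sensitivity sampling argument.

**Lemma 2.** *For any non-empty set $\Pi$ and $\epsilon\in(0,1)$, some sparse estimate of size $O(\epsilon^{-2}S(\Pi)\log T)$ is within $\epsilon$ of $V$ on $\Pi$.*

*Proof.* Write $S=S(\Pi)\ge1$ and let $P_i$ be the sensitivity of trial $i$ divided by $S$. For $\pi\in\Pi$,

$$\phi_i(\pi)=\frac{w_iA(h^i,\pi)}{P_iZ(\pi)}\in[0,S].$$

If $i$ is drawn from $P$, then $\phi_i(\pi)$ has mean 1 and $R^i\phi_i(\pi)$ has mean $V(\pi)$. The polynomials $A(h^i,\cdot)$ lie in a space of dimension $(T+1)^d$. By Carathéodory's theorem, some distribution $P'$ on at most $2(T+1)^d+1$ trials has the same two means for every $\pi$.

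On the support of $P'$, consider the sets $\{i:\phi_i(\pi)>t\}$ and $\{i:R^i\phi_i(\pi)>t\}$. They are determined by the signs of $O(T^d)$ polynomials of degree at most $dT$ in the $d+1$ variables $(\theta,\,tZ(\pi))$. Any $r\ge v$ polynomials of degree at most $D$ in $v$ real variables have at most $(8eDr/v)^v$ sign vectors [Warren, 1968, Goldberg and Jerrum, 1995]. So there are $T^{O(1)}$ such sets.

Draw $k$ trials from $P'$, call their empirical distribution $\hat P$, and put $\epsilon'=\epsilon/8$. By Bernstein's inequality, a fixed set $E$ satisfies

$$|\hat P(E)-P'(E)|\le\epsilon'\big(P'(E)+1/S\big)$$

except with probability $2\exp(-k\epsilon'^2/(3S))$. For $k=O(\epsilon^{-2}S\log T)$, some sample satisfies this for all of our sets. Integrating over $t\in[0,S]$ shows that both sample means are within $2\epsilon'$ of their expectations. Their ratio has the form (2) and is within $4\epsilon'/(1-2\epsilon')\le\epsilon$ of $V(\pi)$. ∎

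### 3.2 Total Sensitivity

We work with terms $t_i$ of the form (3). Give each term its own point $\theta^i$, and define

$$s_i=\frac{t_i(\theta^i)}{\sum_jt_j(\theta^i)},\qquad \Delta_{ij}=\ln\frac{t_i(\theta^i)\,t_j(\theta^j)}{t_i(\theta^j)\,t_j(\theta^i)}.$$

The weights cancel in $\Delta_{ij}$. A group of terms that can exchange points at little cost has a small total share.

**Lemma 3.** *If $\Delta_{ij}\le2\gamma$ for all $i,j$ in a group, then the $s_i$ of that group sum to at most $e^\gamma$.*

*Proof.* Let $p_{ij}$ be the share of term $j$ at $\theta^i$, so that $\sum_jp_{ij}\le1$ over the group. Since $s_is_j\le e^{2\gamma}p_{ij}p_{ji}$,

$$s_is_j\le e^\gamma\sqrt{s_ip_{ij}\cdot s_jp_{ji}}\le \tfrac12e^\gamma(s_ip_{ij}+s_jp_{ji}).$$

Summing over $i$ and $j$ in the group gives $(\sum s_i)^2\le e^\gamma\sum s_i$. ∎

It remains to count groups. Convexity gives about $T^{d/2}U^{(d-1)/2}$ groups for the points whose log-probabilities are at most $U$ in size. Integrality gives about $T^d/U$ groups for all other points. These counts agree at $U=T^{d/(d+1)}$.

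**Lemma 4.** *Suppose $d\ge2$, there are $e^{O(T)}$ terms, and each weight satisfies $|\ln w|=O(T)$. If all $\theta^i_c$ and $1-\theta^i_c$ are positive and at least $e^{-U}$, then $\sum_is_i=O(K(T,U))$.*

*Proof.* Set aside the terms whose $s_i$ is below the reciprocal of the number of terms. They contribute at most 1. We split the others into $O(K(T,U))$ groups with $\Delta_{ij}\le C$ in each, and apply Lemma 3.

First split according to which coordinates of $\theta^i$ exceed $1/2$. Within each part, exchanging heads and tails lets us assume that all $\theta^i_c\le1/2$. Put $u_c=\ln\theta_c$ and $g(u)=-\ln(1-e^u)$. For $u\le-\ln2$, the function $g$ is convex, both $g$ and $g'$ lie in $[0,2e^u]$, and $|u|g'(u)\le1$. Define

$$f_i(u)=\sum_c\big[a^i_cu_c+(T-b^i_c)g(u_c)\big],\qquad y^i=\nabla f_i(u^i)\in[0,2T]^d.$$

Then $\ln t_i=\ln w_i+f_i-T\sum_cg(u_c)$, and the last part is common to all terms. Hence $\Delta_{ij}$ is a sum of one contribution from each coordinate. By convexity these satisfy

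$$\Delta_{ij,c}\le(y^i_c-y^j_c)(u^i_c-u^j_c). \tag{4}$$

Because $s_i\ge e^{-CT}$ and all $|\ln w|\le CT$,

$$f_i(u^i)\ge f_j(u^i)-CT. \tag{5}$$

We have $f_j(u^i)\ge f_j(u^j)+\langle y^j,u^i-u^j\rangle$. Also $f_j(u^j)-\langle y^j,u^j\rangle\in[0,2dT]$ for every $j$. So (5) implies

$$\langle y^i-y^j,u^i\rangle\ge-CT. \tag{6}$$

Let $r_i=\max_c|u^i_c|$ and $U_*=\min(U,T^{d/(d+1)})$. Split according to which coordinate attains $r_i$, and call it coordinate 1.

*Points with $r_i\le U_*$.* Split by the power of two $\rho\in[1,2U_*]$ with $r_i\in(\rho/2,\rho]$. Put $v^i=u^i/r_i$, whose first coordinate is $-1$. A bar over a vector deletes its first coordinate. Split further by the grid cube of side $\rho^{-1/2}$ that contains $\bar y^i/T+\bar v^i$. There are $O(\rho^{(d-1)/2})$ cubes.

By (6), $\langle y^i-y^j,v^i\rangle\ge-CT/\rho$. Adding the same inequality with $i$ and $j$ exchanged gives $\langle\bar y^i-\bar y^j,\bar v^i-\bar v^j\rangle\ge-CT/\rho$. Expanding the squared distance between two points of one cube now shows that

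$$\|\bar y^i-\bar y^j\|^2/T^2+\|\bar v^i-\bar v^j\|^2\le C/\rho.$$

For any $i,j,l$ in that cube, therefore,

$$\langle y^i-y^j,v^l\rangle=\langle y^i-y^j,v^i\rangle+\langle\bar y^i-\bar y^j,\bar v^l-\bar v^i\rangle\ge-CT/\rho.$$

Exchanging $i$ and $j$ gives the opposite bound, so $|\langle y^i-y^j,u^l\rangle|\le CT$.

Among the vectors $u^l$ of this cube, choose a basis $(u^{l_k})_k$ of their span with maximal volume. By Cramer's rule, each $u^i$ has coordinates $\lambda^i_k\in[-1,1]$ in this basis. Fix an index $i_0$ in the cube and put $\mu^i_k=\langle y^i-y^{i_0},u^{l_k}\rangle/T=O(1)$. By (4),

$$\Delta_{ij}\le T\langle\mu^i-\mu^j,\lambda^i-\lambda^j\rangle\le\tfrac T4\big\|(\mu^i+\lambda^i)-(\mu^j+\lambda^j)\big\|^2.$$

A grid of side $T^{-1/2}$ for $\mu^i+\lambda^i$ thus gives $O(T^{d/2})$ groups with $\Delta_{ij}\le d/4$. Since $d\ge2$, summing over cubes and over $\rho$ gives $O(T^{d/2}U_*^{(d-1)/2})$ groups.

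*Points with $r_i>U_*$.* These exist only if $U_*=T^{d/(d+1)}$. Call coordinate $c$ *rare* if $u^i_c\le-\ln T$. Coordinate 1 is rare. Split by the set of rare coordinates, and let $\ell$ be the number of the others.

For each rare $c\ne1$, split by the integer $a^i_c$. This makes $T+1$ parts. Within each,

$$\Delta_{ij,c}=(b^j_c-b^i_c)\big(g(u^i_c)-g(u^j_c)\big)\le2.$$

For each non-rare $c$, split by the grid interval of length $\sqrt T$ that contains $y^i_c+Tu^i_c$. This makes $O(\sqrt T\log T)$ parts, and (4) gives $\Delta_{ij,c}\le1/4$ within each.

In any of the resulting groups,

$$f_i(u^i)-f_j(u^i)=-(a^i_1-a^j_1)r_i+O(T+\ell T\log T).$$

By (5), applied in both directions, the integer $a^i_1$ takes only $O((1+\ell\log T)T/U_*)$ values there. Splitting by it as well gives $\Delta_{ij,1}\le2$. The number of groups is of order

$$T^{d-1-\ell}\,(\sqrt T\log T)^\ell\,(1+\ell\log T)\,\frac T{U_*}=O(T^d/U_*)=O\big(T^{d^2/(d+1)}\big).\qquad∎$$

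*Proof of Theorem 1.* On the event of Lemma 1(a), the terms of section 2.3 satisfy the hypotheses of Lemma 4. The sensitivity of a trial is at most the sum of those of its terms. The points $\theta^i$ in Lemma 4 are arbitrary, so $S(\Pi_U)=O(K(T,U))$. Apply Lemma 2. ∎

### 3.3 Policies Supported by the Data

*Proof of Corollary 1.* Work on the event of Lemma 1(b), where $e^B=T^{O(1)}$ and $|\ln w_i|=O(T)$. Given $\pi$ with $Z(\pi)\ge T^{-b}$, let $\pi'=(1-|\mathcal A|\delta)\pi+\delta$ with $\delta=T^{-C}$. For a large $C$ we have $A(h,\pi')\ge A(h,\pi)/2$.

The derivative of $A(N,\pi)$ in $\pi(x,a)$ is $N_{x,a}$ times the likelihood of $N$ with that entry lowered by one. By section 2.4 it is at most $eT^2e^{-H(N)}$. Hence $|Z(\pi')-Z(\pi)|=O(ne^BT^2\delta)$, which is at most $T^{-b}$ for a large $C$ depending on $b$.

So $Z(\pi')\le2Z(\pi)$, and each trial's share at $\pi$ is at most four times its share at $\pi'\in\Pi_{C\ln T}$. Lemmas 4 and 2 finish the proof. ∎

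## 4 Examples

### 4.1 Reading Bits from Comparisons

We prove Theorem 2 with two worlds. Each comes with fixed sampling policies and fixed test policies $\pi_0,\dots,\pi_J\in\Pi_U$, where $J+1\le(T+1)^d$. Its returns depend on a string $\sigma\in\{0,1\}^J$, and we set $\sigma_0=1/2$. We will show that with probability $1-o(1)$, uniformly in $\sigma$,

$$|V(\pi_j)-\sigma_j|\le1/12\quad\text{for all }j. \tag{7}$$

On this event, an estimate $V'$ that preserves comparisons reveals $\sigma$ through the signs of $V'(\pi_j)-V'(\pi_0)$. If $V'$ has size $k$, these are the signs of

$$\sum_{l=1}^k\beta_lA(N^l,\pi_j),\qquad\beta_l=\alpha_l\big(R^l-V'(\pi_0)\big). \tag{8}$$

There are at most $(T+1)^{|\mathcal X||\mathcal A|k}$ choices of the count vectors, observed or invented. For each choice, the $J$ linear forms in $\beta\in\mathbb R^k$ have at most $(J+1)^k$ patterns of non-zero signs. Estimates of size $k$ thus reveal only $T^{O(k)}$ strings, and this list does not depend on the data. Some fixed $\sigma$ therefore forces

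$$k=\Omega(J/\log T). \tag{9}$$

### 4.2 The Grid World

This world shows the observations in rotation. Choose $J+1=\Omega((T/\log T)^{d/2})$ policies $\pi_j$ whose probabilities are all at least $1/(2|\mathcal A|)$. Choose them so that any two differ by at least $\xi=C\sqrt{(\ln T)/T}$ in some probability. A trial returns $\sigma_j$ if all of its action frequencies are within $\xi/3$ of those of $\pi_j$, and returns 0 if there is no such $j$. Run each $\pi_j$ once.

For a large $C$, Hoeffding's inequality shows that with probability $1-o(1)$ every trial lands within $\xi/3$ of its own policy. On the event of Lemma 1(b), the trial of $\pi_j$ contributes at least $e^{-2B}$ to $Z(\pi_j)$. By Pinsker's inequality, each other trial contributes at most

$$\exp\big(B-2\lfloor T/|\mathcal X|\rfloor(2\xi/3)^2\big).$$

Since $B=O(\log T)$ independently of $C$, a large $C$ gives (7). With (9), this proves Theorem 2 for $U\le100\ln T$.

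### 4.3 The Quota World

For the remaining range we may lower $U$ to $T^{d/(d+1)}$ if it is larger. So assume

$$100\ln T\le U\le T^{d/(d+1)}.$$

Call one action *common* and the others *rare*. The $d$ rare entries of a count vector $N$ form a vector $q(N)$.

By Lemma 1(b), a trial's weight is $e^{H(N)}$ up to polynomial factors. Moving common actions between two observations changes this weight without changing $q(N)$. We use that freedom to give many lattice points a policy at which they dominate. We then build a world that produces those points and produces nothing that dominates them.

**The count vectors.** Start from the following proportions. Observation 1 takes 90% of the steps, and 0.1% of its actions are rare. The other observations share the remaining steps equally, and 99% of their actions are rare. The rare actions at each observation are equally frequent. Let $N^0$ be a rounding of these proportions with total $T$.

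Call a vector with total $T$ *central* if each entry is within $\gamma T$ of that of $N^0$. Choose the constant $\gamma>0$ so small that every central vector has:

- all entries at least $\gamma T$, and $n_1\ge0.89T$;
- a rare fraction of at most $0.002$ at observation 1;
- a rare fraction of at least $0.98$ at observation 2.

For $z\in\mathbb R^d$, write $\bar z=(z_2,\dots,z_d)$ and define

$$\varphi(z)=\sum_cz_c-\frac{\|\bar z\|^2}{2T},\qquad G(z)=U\varphi(z)-\frac{U^2\varphi(z)^2}{2T}.$$

For a small constant $\eta\le1/4$, let $\mathcal L$ be the set of integer points with $\bar z\in[0,\eta T]^{d-1}$ and $0\le\varphi(z)\le\eta T/U$. This is a thin curved layer with $\Theta(T^d/U)$ points. On it, $\|z\|$ and $G(z)$ are $O(\eta T)$.

Each $z\in\mathcal L$ has a central count vector $N(z)$ with

$$q(N(z))=q(N^0)+z,\qquad H(N(z))=H(N^0)+G(z)+O(1). \tag{10}$$

To construct it, add $z$ to the rare entries of $N^0$ and restore the total using the common entry of observation 1. The partial derivatives $\ln(n_x/N_{x,a})$ of $H$ are bounded on central vectors, so $H$ changes by $O(\eta T)$. Moving one common action from observation 1 to observation 2 raises $H$ by between $\ln(0.998/0.02)$ and $\ln(1/\gamma)$. Hence $O(\eta T)$ such moves, or their reverses, achieve (10). If $\eta$ is small compared with $\gamma$, all of the vectors involved are central. We now fix $\eta$.

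**The test policies.** For $z\in\mathcal L$, let $\kappa=\nabla G(z)$. Its entries lie in $[(1-\eta)^2U,U]\subset[U/2,U]$. The policy $\pi_z\in\Pi_U$ gives rare entry $c$ the probability $e^{-\kappa_c}$. For large $T$, the common actions of any history contribute a factor between $1/2$ and 1 to $A(h,\pi_z)$. Define the score

$$F_z(N)=H(N)-\langle\kappa,q(N)\rangle.$$

On the event of Lemma 1(b),

$$\big|\ln\big(w_iA(h^i,\pi_z)\big)-F_z(N^i)\big|\le B+1. \tag{11}$$

Expanding the two quadratics that define $G$ and using (10) gives, for $z,z'\in\mathcal L$,

$$F_z(N(z))-F_z(N(z'))\ge\frac{U^2(\varphi(z')-\varphi(z))^2}{2T}+\frac{U\|\bar z'-\bar z\|^2}{4T}-O(1). \tag{12}$$

Let $M=C\ln T$, with $C$ chosen at the end. Call distinct points $z,z'$ *close* if

$$|\varphi(z')-\varphi(z)|\le\nu=\frac{\sqrt{2MT}}U\qquad\text{and}\qquad\|\bar z'-\bar z\|\le\rho=\sqrt{\frac{4MT}U}.$$

For points that are not close, the difference in (12) is at least $M-O(1)$.

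We count the close pairs $(z,z+\delta)$. Each $z$ has at most $2\nu$ partners with $\bar\delta=0$. Since $\rho\ge1$, there are $O(\rho^{d-1})$ other choices of $\bar\delta$. Fix one of them, a coordinate $c\ge2$ with $\delta_c\ne0$, and the coordinates of $\bar z$ other than $z_c$. Then

$$\varphi(z+\delta)-\varphi(z)=\delta_1-\delta_cz_c/T+\text{constant}.$$

Only $O(\nu T)$ pairs $(z_c,\delta_1)$ put this in $[-\nu,\nu]$:

- If $\nu>1$, each $z_c$ allows $O(\nu)$ values of $\delta_1$.
- If $\nu\le1$, only $O(|\delta_c|)$ values of $\delta_1$ can occur. Each allows at most $2\nu T/|\delta_c|+1$ values of $z_c$, and $|\delta_c|\le\rho=O(\nu T)$.

Each $\bar z$ allows $O(T/U)$ values of $z_1$. So there are $O(\rho^{d-1}\nu|\mathcal L|)$ close pairs. Moreover

$$\rho^{d-1}\nu=\Theta\big((MT)^{d/2}U^{-(d+1)/2}\big)=\Omega(1).$$

By Turán's theorem, a graph of average degree $D$ has an independent set containing at least a fraction $1/(D+1)$ of its vertices. We obtain points $z^0,\dots,z^J\in\mathcal L$, no two of them close, with

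$$J=\Omega\big((T/M)^{d/2}U^{(d-1)/2}\big). \tag{13}$$

The test policies are $\pi_j=\pi_{z^j}$.

**The world.** Each trial begins with a hidden uniform choice of $j\in\{0,\dots,J\}$, and its return is $\sigma_j$. Its *target* is $N=N(z^j)$, with visit counts $n_x$. The world shows each observation $x\ne1$ for $n_x$ steps. It then shows observation 1 for the last $n_1$ steps, subject to the following rule.

The *shortfall* $D$ is the sum, over the rare entries, of the amounts by which the counts so far fall below those of $N$. Let $L=\Theta(\log T)$ be an integer fixed below. If $r\le n_1$ steps remain and

$$D>\max(r-L,0)/4,$$

the world *switches* and shows observation 2 for all $r$ remaining steps. A finite hidden state holding $j$, the time, the counts and a flag implements this.

The shortfall never increases. At $r=n_1$ it is at most $0.112T<(n_1-L)/4$. If no switch has happened by $r=L$, the shortfall is zero and no switch ever happens. So any switch has $L\le r<n_1$. Because the test was passed one step earlier, it also has $D\le r/4$.

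**The data.** The $j$th sampling policy has the action frequencies of $N(z^j)$ as its probabilities. We bound from below the chance that it produces a trial with hidden choice $j$ and counts exactly $N(z^j)$. Imagine drawing the $n_x$ actions for each observation in advance. The following conditional probabilities multiply.

1. The world picks $j$ with probability at least $(T+1)^{-d}$.
2. The drawn actions have the target counts with probability at least $(T+1)^{-|\mathcal X||\mathcal A|}$, since these are the most likely counts.
3. The last $L$ actions at observation 1 are common with probability at least $0.996^L\ge e^{-L/200}$.
4. Among the first $n_1-L$ actions there, every suffix is at most one quarter rare with probability at least $1/T$.

The last step is the cycle lemma. Subtract the overall rare fraction from each rare indicator, and rotate the sequence to start just after a minimum of the partial sums. Every suffix of this rotation has at most the overall rare fraction, which is below $1/4$.

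When all four events occur, the world never switches and the target is hit. This has probability at least $e^{-L/200}(T+1)^{-C_0}$, where $C_0=d+|\mathcal X||\mathcal A|+1$. Set

$$L=\lceil200(C_0+d+2)\ln(T+1)\rceil,$$

and run each sampling policy $\lceil e^{L/200}(T+1)^{C_0+1}\rceil$ times. With probability $1-o(1)$, every target is hit by a trial that chose it. We also have $ne^{-L/100}=o(1)$ and $n=T^{O(1)}$, with an exponent that does not depend on $M$.

After a switch, each action is rare with probability at least $0.98$. By Hoeffding's inequality, at least $0.9r$ of them are rare except with probability $e^{-L/100}$. With probability $1-o(1)$ this holds in every switched trial.

**No trial outscores its target.** Consider a trial with target $N$ and final counts $\tilde N$. Let $Y$ be the total excess of its rare entries over those of $N$, and let $\tilde D$ be its final shortfall. If it did not switch, put $r=0$, and note that $\tilde D=0$. If it switched, then $\tilde D\le r/4$ and $Y-\tilde D\ge0.9r-r/4$. In both cases $\tilde D\le Y/3$ and $r\le2Y$. Therefore

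$$\|\tilde N-N\|_1\le2(Y+\tilde D)+2r\le7Y,$$

and so $H(\tilde N)-H(N)\le14Y\ln T$. For every test policy,

$$\langle\kappa,q(\tilde N)-q(N)\rangle\ge UY/2-U\tilde D\ge UY/6\ge16Y\ln T.$$

Thus $F_z(\tilde N)\le F_z(N)$ for all $z\in\mathcal L$.

Now evaluate (1) at $\pi_j$. Some trial with return $\sigma_j$ has score $F_{z^j}(N(z^j))$. By (12), every trial with a different hidden choice has a score lower by at least $M-O(1)$. By (11), those trials have total share at most $ne^{2B-M+O(1)}$. A large constant in $M=C\ln T$ makes this $o(1)$, which proves (7). Equations (9) and (13) complete the proof of Theorem 2. ∎

### 4.4 A World with Many Parameters

The quota world tests the estimate far from its data. When $d$ is allowed to grow, sparsification is limited even in a region where the full estimate is accurate.

There are two actions. At each step $t<T$ the world shows $(t,0)$ or $(t,1)$ according to a fair coin. At step $T$ it shows a special observation, and the return is 1 exactly when the agent then takes action 1. Let $\mathcal P$ consist of the reactive policies with $|2\pi(x,a)-1|\le1/\sqrt T$ before the last step and with last-step probabilities in $[1/4,3/4]$.

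Let $\pi_0$ be the uniform policy. For $\pi\in\mathcal P$, the ratio $A(h,\pi)/A(h,\pi_0)$ has second moment at most $\frac54(1+1/T)^T<4$ under $\pi_0$. A constant number of trials therefore evaluates any one of these policies to constant accuracy.

**Theorem 3.** *In this world, each of the following holds with probability $1-o(1)$.*

*(a) Collect $n\le e^{T/40}$ trials with arbitrary, possibly adaptive, policies. For every sparse estimate $V'$ of size at most $e^{\sqrt T/4}$, there are $\pi,\pi'\in\mathcal P$ with $V'(\pi)\le V'(\pi')$ although the true return of $\pi$ is larger by $1/4$.*

*(b) With $\lceil e^{3\sqrt T}\rceil$ trials of $\pi_0$, the full estimate is within $O(1/T)$ of the true return on all of $\mathcal P$.*

*Proof.* (a) By Hoeffding's inequality, any two trials have different observations on at least $T/3$ steps, except with probability $n^2e^{-T/18+O(1)}=o(1)$.

Define the coefficients $\beta_l$ as in (8), and let trial $i$ have the largest $|\beta_i|$. Define two policies $\pi^+$ and $\pi^-$. At each non-final observation of trial $i$, both repeat that trial's action with probability $(1+1/\sqrt T)/2$. They are uniform at the other non-final observations. At the last step they take action 1 with probabilities $3/4$ and $1/4$ respectively. For large $T$ and every $l\ne i$,

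$$\frac{A(h^l,\pi^\pm)}{A(h^i,\pi^\pm)}\le3\big(1+1/\sqrt T\big)^{-T/3}\le e^{-\sqrt T/4}.$$

By (8), both differences $V'(\pi^\pm)-V'(\pi_0)$ have the sign of $\beta_i$, and both vanish if $\beta_i=0$. The true differences are $1/4$ and $-1/4$, so one of the comparisons fails.

(b) No observation occurs twice in a trial. The numerator and denominator of (1), and their expectations, are therefore affine in each of the $2T-1$ parameters. Their largest deviations on $\mathcal P$ occur at its $2^{2T-1}$ corners. Each ratio to $\pi_0$ is at most $\frac32e^{\sqrt T}$. Hoeffding's inequality and a union bound make all of these deviations at most $1/T$. ∎

Part (a) applies to the full estimator whenever $n\le e^{\sqrt T/4}$. Normalization has been proposed as a guard against overfitting the importance ratios [Swaminathan and Joachims, 2015]. Here it needs $e^{\Theta(\sqrt T)}$ trials to be uniformly accurate.

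Truncating the ratios [Ionides, 2008], which leaves the form (2), does much better on data from $\pi_0$. Truncation at $1/\epsilon$ biases the unnormalized estimate by at most $4\epsilon$. A grid on $\mathcal P$ of spacing $T^{-2}$ has $e^{O(T\log T)}$ points and determines every ratio within a factor $1+O(1/T)$. By Hoeffding's inequality, $O(T\log T)$ trials then give any fixed accuracy on all of $\mathcal P$.

## 5 Conclusion

For reactive policies with a fixed number of parameters, the normalized estimator can be sparsified to about $T^{d^2/(d+1)}$ trials, and in the worst case no further. This is the cost of reproducing the estimate, including its extrapolations. Those extrapolations need not be correct: in the quota world every policy has the same true return. An agent that puts an inverse polynomial floor on its action probabilities, or on $Z(\pi)$, needs only about $T^{d/2}$ trials. With many parameters, Theorem 3 shows that choosing and reweighting trials can be far worse than changing the form of the estimator.

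Three questions remain. Our bounds differ by powers of $\log T$. For finite-state controllers we have not proved a lower bound that matches their full parameter count. Finally, Theorem 1 sparsifies a finished data set. A learning algorithm changes every $w_i$ each time it tries a new policy, and we do not know whether the same size suffices when trials must be discarded along the way.
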